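\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\pimax}{\pi^{\max}}
\newcommand{\regret}{\mathrm{Regret}}

\title{Policy Improvement from Multiple Oracles via Random Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning can draw on several imperfect oracles at once. The MAMBA
algorithm of Cheng, Kolobov, and Agarwal does so by minimizing a
$\lambda$-weighted online loss, and its main theorem says that low regret on
this loss yields a policy competitive with the state-wise best oracle. The
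original proof combines infinitely many staggered partitions of the horizon
through a power series. In this paper, we prove the full theorem with a single
random partition. If an episode is cut at each step with probability
$1-\lambda$, then the learner's loss is, by definition, minus the expected total
gain of the pieces over the baseline. These gains add up to the gain of the
whole episode, wherever the cuts fall. The argument covers every
$\lambda\in[0,1]$ and needs no manipulation of series, no auxiliary discounted
problem, and no prior performance difference lemma. The same cuts give MAMBA's
gradient formula, because each action belongs to exactly one piece.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) becomes easier when the learner can consult an
existing controller. Interactive imitation learning (IL) makes this precise
through reductions to online learning~\citep{dagger,aggrevate,aggrevated}. One
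designs a loss whose value at the current policy measures the gap to the oracle,
so that a bound on regret becomes a bound on return.

\citet{mamba} extended this approach to several suboptimal oracles. Their
algorithm, MAMBA, takes the state-wise maximum of the oracles' values as its
baseline and averages multi-step advantages over that baseline with geometric
weights. A parameter $\lambda$ moves the loss from one-step improvement
($\lambda=0$) to the RL objective ($\lambda=1$). Their main
result~\citep[Theorem~2]{mamba} is that the reduction works for every $\lambda$.
Its crux is an identity between the loss and the return, in which the initial
state has weight $1$ and each later state has weight $1-\lambda$.

In this paper, we ask: can one see why these weights are correct without
computing them? In the original proof they emerge from summing a power series of
identities, one for each lookahead length. Later multi-oracle
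analyses~\citep{maps,rpi} work with the one-step loss, and heuristic-guided
RL~\citep{hurl} refers back to \citep{mamba} for the proof of the weighted
identity. The shortest alternative we know has to be assembled from work on
discounting. It rewrites the weighted advantage as a discounted value of shaped
rewards~\citep{gae}, applies the Bellman-equation argument of
\citet[Lemma~1]{nota}, and then undoes the shaping~\citep{ng}.

We show that none of these conversions is needed. Our contributions are as
follows.
\begin{enumerate}[leftmargin=*]
\item We read the weights $1,1-\lambda,\dots,1-\lambda$ as the probabilities
that a block starts at each time, in a random partition of the episode. The
identity is then the expectation of one telescoping sum (Lemma~\ref{lm:cut}).
\item We deduce the MAMBA guarantee at full strength (Theorem~\ref{th:main}). We
also support its claim that the policy-class error can be negative with an
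explicit example for every $\lambda>0$.
\item We obtain MAMBA's gradient estimator from the same partition
(Lemma~\ref{lm:grad}).
\end{enumerate}
All proofs are given in Appendices~\ref{app:example} and~\ref{app:proofs}. They
do not rely on any cited result.

\section{Background: Imitation of Multiple Oracles as Online Learning}
\label{sec:background}

\paragraph{Markov decision processes (MDPs)}
We use the setting of \citep{mamba}. An MDP has horizon $T$, initial
distribution $d_0$, transition kernel $\mathcal P$, and rewards
$r(s,a)\in[0,1]$. States and actions may be discrete or continuous, and each
state records its time index. A policy maps states to action distributions. We
write $\E^\pi$ for expectation over a trajectory
$s_0,a_0,\dots,a_{T-1},s_T$ of $\pi$, and $\E^\pi[\,\cdot\mid s_t]$ or
$\E^\pi[\,\cdot\mid s_t,a_t]$ when the trajectory starts from the given state or
state-action pair. Let $d_t^\pi$ be the law of $s_t$, let
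$d^\pi\coloneqq\frac1T\sum_{t=0}^{T-1}d_t^\pi$, and let
$V^\pi(s_t)\coloneqq\E^\pi[\sum_{j=t}^{T-1}r(s_j,a_j)\mid s_t]$. A distribution
or a policy in place of an argument denotes an average, as in $V^\pi(d_0)$ and
$r(s,\pi)$.

\paragraph{Gains and advantages}
A \emph{baseline} is a bounded measurable function $f$ of the state with
$f(s_T)=0$. For $0\le t\le u\le T$, the \emph{gain} of a trajectory from time
$t$ to time $u$ is
\[
G_{t,u}\coloneqq\sum_{j=t}^{u-1}r(s_j,a_j)+f(s_u)-f(s_t).
\]
Gains are additive: $G_{t,u}+G_{u,v}=G_{t,v}$. The one-step advantage is
$A^f(s,a)\coloneqq r(s,a)+\E_{s'\sim\mathcal P|s,a}[f(s')]-f(s)$, so
$A^f(s_t,a_t)$ is the conditional mean of $G_{t,t+1}$. For $\lambda\in[0,1)$,
the $\lambda$-weighted advantage is
\begin{equation}\label{eq:adv}
A^{f,\pi}_\lambda(s_t,a_t)\coloneqq(1-\lambda)\sum_{i=0}^\infty\lambda^i\,
\E^\pi\big[G_{t,\min\{t+i+1,T\}}\mid s_t,a_t\big],
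\end{equation}
with $0^0=1$. For $\lambda=1$ it is $\E^\pi[G_{t,T}\mid s_t,a_t]$.

\paragraph{Oracles and the online loss}
Given oracles $\pi^1,\dots,\pi^K$ with value functions $V^1,\dots,V^K$, let
$\fmax(s)\coloneqq\max_{k\in[K]}V^k(s)$. Let $\pimax$ be a policy that takes an
action maximizing $A^{\fmax}(s,\cdot)$ in each state $s$; as in \citep{mamba},
we suppose that such a policy exists. In round $n$ the learner picks $\pi_n$
from a class $\Pi$, which determines the loss
\begin{equation}\label{eq:loss}
\ell_n^f(\pi;\lambda)\coloneqq
-(1-\lambda)T\,\E_{s\sim d^{\pi_n}}\big[A^{f,\pi}_\lambda(s,\pi)\big]
-\lambda\,\E_{s\sim d_0}\big[A^{f,\pi}_\lambda(s,\pi)\big].
\end{equation}
MAMBA's loss is $\ell_n(\pi)\coloneqq\ell_n^{\fmax}(\pi;\lambda)$. With
$\bar\ell\coloneqq\frac1N\sum_{n=1}^N\ell_n$, the regret, the improvement over
the baseline, and the policy-class error are
\begin{equation}\label{eq:terms}
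\regret_N\coloneqq\sum_{n=1}^N\ell_n(\pi_n)-N\inf_{\Pi}\bar\ell,\qquad
\Delta_N\coloneqq-\bar\ell(\pimax),\qquad
\epsilon_N(\Pi)\coloneqq\inf_{\Pi}\bar\ell-\bar\ell(\pimax).
\end{equation}

\section{A Random-Cut Framework for Geometric Weighting}\label{sec:cuts}

The parameter $\lambda$ appears in two places: it weights lookahead lengths in
\eqref{eq:adv} and starting states in \eqref{eq:loss}. In this section, we show
that one sequence of coin tosses accounts for both.

\subsection{Weights as Probabilities}

Let $c_0=1$, and let $c_1,c_2,\dots\in\{0,1\}$ be independent of each other and
of the trajectory, with $\Pr(c_t=1)=1-\lambda$. Call $t$ a \emph{cut} if
$c_t=1$. For $0\le t<T$, let
\[
t^+\coloneqq\min\big(\{u>t:c_u=1\}\cup\{T\}\big).
\]
As $t$ ranges over the cuts before $T$, the \emph{blocks}
$\{t,\dots,t^+-1\}$ partition $\{0,\dots,T-1\}$. The coins exist only in the
analysis, and from now on $\E^\pi$ averages over them too.

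\paragraph{Lookahead lengths}
If $\lambda<1$, the first cut after $t$ is at $t+i+1$ with probability
$(1-\lambda)\lambda^i$. If $\lambda=1$, then $t^+=T$. In both cases, the
definition of the weighted advantage reads
\begin{equation}\label{eq:adv-cut}
A^{f,\pi}_\lambda(s_t,a_t)=\E^\pi[G_{t,t^+}\mid s_t,a_t].
\end{equation}

\paragraph{Starting states}
Since $Td^{\pi_n}=\sum_t d_t^{\pi_n}$ and $d_0^{\pi_n}=d_0$, the loss gives
weight $1$ to time $0$ and weight $1-\lambda$ to each later time. Its definition
therefore reads
\begin{equation}\label{eq:loss-cut}
-\ell_n^f(\pi;\lambda)=\sum_{t=0}^{T-1}\Pr(c_t=1)\,
\E_{s\sim d_t^{\pi_n}}\big[A^{f,\pi}_\lambda(s,\pi)\big].
\end{equation}

\subsection{Policy Improvement with Random Cuts}

At $\pi=\pi_n$, the right side of \eqref{eq:loss-cut} is the expected sum of the
gains of all blocks. That sum is always $G_{0,T}$, which gives the weighted
performance difference identity of \citep[Lemma~2]{mamba}.

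\begin{restatable}{lemma}{CutLemma}\label{lm:cut}
For every baseline $f$, policy $\pi_n$, and $\lambda\in[0,1]$,
\[
-\ell_n^f(\pi_n;\lambda)=V^{\pi_n}(d_0)-f(d_0).
\]
\end{restatable}

It remains to check that $\pimax$ is a useful comparator. Each of its steps has
nonnegative expected gain over $\fmax$, and hence so does each block
(cf.~\citep[Propositions~1 and~2]{mamba}).

\begin{restatable}{proposition}{SignProposition}\label{pr:sign}
For every policy $\pi_n$ and $\lambda\in[0,1]$, we have $\ell_n(\pimax)\le0$.
\end{restatable}

\section{MAMBA: Guarantee and Gradient from Random Cuts}\label{sec:mamba}

\subsection{From Regret to Return}

Averaging the two facts above over the rounds gives the main theorem.

\begin{restatable}{theorem}{MainTheorem}\label{th:main}
Fix $\lambda\in[0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every sequence $\pi_1,\dots,\pi_N\in\Pi$, we have $\Delta_N\ge0$ and
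\[
\frac1N\sum_{n=1}^NV^{\pi_n}(d_0)
=\fmax(d_0)+\Delta_N-\epsilon_N(\Pi)-\frac{\regret_N}{N}.
\]
\item Let the sequence come from a first-order online algorithm whose gradient
estimates have bias $\beta$ and variance $\nu$, and for which
$\E[\regret_N]\le O(\beta N+\sqrt{\nu N})$. Then, averaging over the feedback
and the algorithm's randomness,
\[
\E\Big[\max_{n\in[N]}V^{\pi_n}(d_0)\Big]\ge
\E_{s\sim d_0}\Big[\max_{k\in[K]}V^k(s)\Big]
+\E[\Delta_N-\epsilon_N(\Pi)]-O\big(\beta+\sqrt{\nu/N}\big).
\]
\item If $\lambda=0$, then $\epsilon_N(\Pi)\ge0$. If $\pimax\in\Pi$, then
$\epsilon_N(\Pi)\le0$. For each $\lambda>0$, there are an MDP, an oracle, and a
class $\Pi$ for which $\epsilon_N(\Pi)=-\lambda/2$ for every sequence.
\end{enumerate}
\end{restatable}

This is Theorem~2 of \citet{mamba}, together with the exact decomposition and
the sign of $\Delta_N$ that their proof establishes. The case $\lambda=0$ is
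their Theorem~1. The regret bound in (b) is a hypothesis, as it is in their
statement.

\subsection{Gradient Estimation}

The proof of Theorem~\ref{th:main} uses no derivatives, but running a
first-order learner requires the gradient of the loss. For this subsection only,
we make the usual likelihood-ratio assumptions: the densities
$\pi_\theta(a|s)$ are positive and differentiable in $\theta$, and
differentiation may be exchanged with integration. Write $\pi_n=\pi_{\theta_n}$
and
$\psi_t\coloneqq\nabla_\theta\log\pi_\theta(a_t|s_t)|_{\theta=\theta_n}$.

\begin{restatable}{lemma}{GradientLemma}\label{lm:grad}
For every baseline $f$ and $\lambda\in[0,1]$,
\[
-\nabla_\theta\,\ell_n^f(\pi_\theta;\lambda)\big|_{\theta=\theta_n}
=\sum_{t=0}^{T-1}\E^{\pi_n}\big[\psi_t\,A^{f,\pi_n}_\lambda(s_t,a_t)\big].
\]
Moreover,
$A^{f,\pi}_\lambda(s_t,a_t)
=\E^\pi\big[\sum_{j=t}^{T-1}\lambda^{j-t}A^f(s_j,a_j)\mid s_t,a_t\big]$
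for every policy $\pi$.
\end{restatable}

These are Lemmas~3 and~4 of \citep{mamba}. Taking $f$ to be a learned
approximation of $\fmax$ gives MAMBA's update direction. The cuts explain why
all times have the same weight in the gradient, although they do not in the
loss. A time $t\ge1$ \emph{starts} a block with probability $1-\lambda$, but it
\emph{belongs} to a block with probability $1$.

\section{Comparison and Discussion}\label{sec:discussion}

\paragraph{The original proof}
To obtain Lemma~\ref{lm:cut}, \citet{mamba} first prove a performance difference
lemma for a fixed, uneven partition. For each $i\ge0$, they apply it to $i+1$
shifted partitions and collect the short initial blocks separately. They then
add the resulting identities with geometric weights, reorder the boundary terms,
and normalize using $\sum_i(i+1)\lambda^i=(1-\lambda)^{-2}$. Telescoping over
blocks is their idea. Our change is to draw the partition at random, which
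removes all of the subsequent steps and includes $\lambda=1$ directly. For the
gradient, they differentiate each multi-step advantage, exchange two double
sums, and evaluate a geometric sum. We replace this by the fact that the blocks
form a partition.

\paragraph{The route through discounting}
The alternative described in Section~\ref{sec:intro} chains three identities.
The first turns \eqref{eq:adv} into a $\lambda$-discounted value for the reward
$A^f$. The second sums the Bellman equation of that value to recover the
undiscounted total of $A^f$. The third, the ordinary performance difference
lemma~\citep{ng,kakade}, turns this total into $V^\pi(d_0)-f(d_0)$. Our proof of
Lemma~\ref{lm:cut} is the usual proof of the third identity alone, with blocks
in place of steps. On the discounting route, the gradient requires a further
result~\citep{notathomas,tang}.

\paragraph{Summary}
With random cuts, the analysis of MAMBA for general $\lambda$ has the same three
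steps as the analysis for $\lambda=0$: a telescoping sum, a one-step comparison
with the best oracle, and an average over rounds. The last two were already
short, and we keep them essentially as in \citep{mamba}.

\section*{Broader Impact}
We give a new proof of an existing guarantee and leave the algorithm unchanged.
The expected benefit is that the guarantee becomes easier to teach and to check.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{An MDP Example for Section~\ref{sec:mamba}}\label{app:example}

\paragraph{Negative policy-class error}
Fix $\lambda\in(0,1]$ and let $T=2$. There is one initial state $x$, two states
$y,z$ at time $1$, and two actions, \emph{stop} and \emph{go}. At $x$,
\emph{stop} pays $\lambda/2$ and leads to $z$, while \emph{go} pays $0$ and
leads to $y$. At $y$, \emph{go} pays $1$. All other rewards are $0$. The only
oracle always stops, so $\fmax(x)=\lambda/2$ and $\fmax(y)=\fmax(z)=0$. Let
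$\Pi$ contain all policies.

Suppose $\pi$ chooses \emph{go} with probability $p$ at $x$ and $q$ at $y$, and
let $p_n=\pi_n(\textit{go}\,|\,x)$. Then $\E^\pi[G_{0,1}]=-p\lambda/2$ and
$\E^\pi[G_{0,2}]=pq-p\lambda/2$. Weighting these by $1-\lambda$ and $\lambda$
gives $A^{\fmax,\pi}_\lambda(x,\pi)=\lambda p(q-\frac12)$. The corresponding
values at $y$ and $z$ are $q$ and $0$. By \eqref{eq:loss-cut},
\[
-\ell_n(\pi)=\lambda p\big(q-\tfrac12\big)+(1-\lambda)p_nq.
\]
The policy $\pimax$ has $(p,q)=(0,1)$. In every round, the right side is
maximized at $(p,q)=(1,1)$, where it exceeds its value at $(0,1)$ by
$\lambda/2$. Hence $\epsilon_N(\Pi)=-\lambda/2$.

\section{Further Notes on Related Work}\label{app:related}

Geometric averaging of multi-step returns comes from
TD($\lambda$)~\citep{sutton}. Reading geometric weights as a random horizon is
classical for discounting~\citep{puterman}, and \citet{bertsekas} uses
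trajectories of geometric length to implement $\lambda$-policy iteration.
\citet{tang} use sums of geometric times to estimate the terms of their
expansion in the discount factor. Equation~\eqref{eq:adv-cut} is thus a familiar
observation. What we add is to generate the horizons of all starting times from
the same coins, so that they tile one episode and the block telescoping of
\citep[Lemma~5]{mamba} is needed only once. We have not seen this argument used
for the MAMBA loss.

The identities themselves are known. For $f=0$, Lemma~\ref{lm:cut} is
\citep[Lemma~1]{nota}, with $\lambda$ as the discount factor, and the gradient
formula is due to \citet{notathomas}. Both appear for a pair of discount factors
in \citep[Section~4]{tang}. The view of $\lambda$-weighting as a discounted
problem with shaped rewards is developed in \citep{gae,efroni,hurl}, and the
second formula in Lemma~\ref{lm:grad} is the standard form of generalized
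advantage estimation~\citep{gae}. Our gradient proof uses the likelihood-ratio
method~\citep{williams}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:cut}}
\CutLemma*
\begin{proof}
The blocks partition the episode and gains are additive, so
$G_{0,T}=\sum_{t=0}^{T-1}c_t\,G_{t,t^+}$. The gain $G_{t,t^+}$ depends only on
the trajectory and the coins after time $t$, so it is independent of $c_t$.
Therefore
\[
V^{\pi_n}(d_0)-f(d_0)=\E^{\pi_n}[G_{0,T}]
=\sum_{t=0}^{T-1}\Pr(c_t=1)\,\E^{\pi_n}[G_{t,t^+}]
=-\ell_n^f(\pi_n;\lambda),
\]
where the last step is \eqref{eq:adv-cut} and \eqref{eq:loss-cut}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:sign}}
\SignProposition*
\begin{proof}
Take $f=\fmax$. Given $s$, choose $k$ with $V^k(s)=f(s)$. Since $\pimax$ is
greedy and $f\ge V^k$ everywhere,
\[
A^f(s,\pimax)\ge A^f(s,\pi^k)
\ge r(s,\pi^k)+\E_{a\sim\pi^k|s}\E_{s'\sim\mathcal P|s,a}[V^k(s')]-V^k(s)=0.
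\]
By additivity, for every fixed $u$ with $t<u\le T$,
\[
\E^{\pimax}[G_{t,u}\mid s_t]
=\sum_{j=t}^{u-1}\E^{\pimax}[A^f(s_j,\pimax)\mid s_t]\ge0.
\]
As $t^+$ is independent of the trajectory, \eqref{eq:adv-cut} gives
$A^{f,\pimax}_\lambda(s_t,\pimax)\ge0$ in every state. Each term of
\eqref{eq:loss-cut} is then nonnegative at $\pi=\pimax$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\MainTheorem*
\begin{proof}
(a) Proposition~\ref{pr:sign} gives $\Delta_N\ge0$. By \eqref{eq:terms} and
Lemma~\ref{lm:cut},
\[
\Delta_N-\epsilon_N(\Pi)-\frac{\regret_N}{N}
=-\frac1N\sum_{n=1}^N\ell_n(\pi_n)
=\frac1N\sum_{n=1}^NV^{\pi_n}(d_0)-\fmax(d_0).
\]

(b) Bound the average in (a) by the maximum, take expectations, and insert the
regret bound.

(c) If $\lambda=0$, then
$\ell_n(\pi)=-T\,\E_{s\sim d^{\pi_n}}[A^{\fmax}(s,\pi)]$, which $\pimax$
minimizes over all policies. Hence $\epsilon_N(\Pi)\ge0$. If $\pimax\in\Pi$,
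then $\inf_\Pi\bar\ell\le\bar\ell(\pimax)$, so $\epsilon_N(\Pi)\le0$. The last
claim is proved in Appendix~\ref{app:example}.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:grad}}
\GradientLemma*
\begin{proof}
By \eqref{eq:adv-cut}, the $t$-th term of \eqref{eq:loss-cut} at
$\pi=\pi_\theta$ runs $\pi_n$ until time $t$ and $\pi_\theta$ from $t$ to $t^+$.
Changing measure on this stretch, and using the independence of $c_t$ from the
trajectory and the later coins, we get
\[
-\ell_n^f(\pi_\theta;\lambda)=\E^{\pi_n}\Bigg[\sum_{t=0}^{T-1}c_t\,G_{t,t^+}
\prod_{j=t}^{t^+-1}\frac{\pi_\theta(a_j|s_j)}{\pi_n(a_j|s_j)}\Bigg].
\]
At $\theta=\theta_n$, the gradient of the product is
$\sum_{j=t}^{t^+-1}\psi_j$. Each $j<T$ belongs to exactly one block, namely
$\{j^-,\dots,j^+-1\}$, where $j^-$ is the last cut at or before $j$. Hence
\[
-\nabla_\theta\,\ell_n^f(\pi_\theta;\lambda)\big|_{\theta=\theta_n}
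=\sum_{j=0}^{T-1}\E^{\pi_n}\big[\psi_j\,(G_{j^-,j}+G_{j,j^+})\big].
\]
Given the coins and the history $s_0,a_0,\dots,s_j$, the gain $G_{j^-,j}$ is
fixed and $\psi_j$ has mean
$\nabla_\theta\int\pi_\theta(a|s_j)\,da\,|_{\theta=\theta_n}=0$. The first gain
therefore contributes nothing. Conditioning the second on $(s_j,a_j)$ and using
\eqref{eq:adv-cut} proves the gradient formula.

For the last claim, write
$G_{t,t^+}=\sum_{j=t}^{T-1}\mathbf 1\{j<t^+\}\,G_{j,j+1}$. The event $j<t^+$
says that none of $t+1,\dots,j$ is a cut. It has probability $\lambda^{j-t}$ and
is independent of the trajectory. Substituting into \eqref{eq:adv-cut} and
replacing $G_{j,j+1}$ by its conditional mean $A^f(s_j,a_j)$ completes the
proof.
\end{proof}

\end{document}
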